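\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SOC}{\ensuremath{\mathit{SOC}^*}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sites}{\ensuremath{\mathit{build\_sites}}}
\newcommand{\round}{\ensuremath{\mathit{round\_snapshot}}}
\newcommand{\splice}{\ensuremath{\mathit{splice}}}
\newcommand{\execute}{\ensuremath{\mathit{execute}}}
\newcommand{\main}{\ensuremath{\mathit{plan\_by\_scales}}}

\begin{document}
\title{Approximating the Sum of Costs in Unlabeled Multi-Agent Path Finding
on Graphs of Bounded Degree or Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a connected graph, $k$ interchangeable agents and $k$ target nodes,
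unlabeled Multi-Agent Path Finding (MAPF) asks for a collision-free plan that
leaves one agent on every target. The makespan can be minimized in polynomial
time, but minimizing the sum of costs is NP-hard. This paper gives a
deterministic polynomial-time algorithm whose sum of costs is within a factor
$O(\Delta\log^2 k)$ of optimal, where $\Delta$ is the maximum degree. Agents
and targets may be placed arbitrarily. In particular, the factor is
$O(\log^2 k)$ on every grid map with obstacles, whereas a makespan-optimal plan
guarantees the factor $k$. On trees and on graphs of bounded treewidth, of any
degree, we also obtain the factor $1+\varepsilon$ in quasi-polynomial time.
\end{abstract}

\section{Introduction}

An instance of unlabeled Multi-Agent Path Finding (MAPF) is a connected graph
$G=(V,E)$ with $n$ nodes and maximum degree $\Delta$, together with two sets
$S,Y\subseteq V$ of size $k\ge2$, which may overlap. Each \emph{starting node}
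in $S$ holds one agent, and the nodes of $Y$ are the \emph{targets}. In
timestep $t$, which leads from time $t$ to time $t+1$, every agent either waits
or moves to an adjacent node. Two agents may never share a node or swap along
an edge. A \emph{plan} is a finite sequence of timesteps. It is \emph{feasible}
if it ends with the agents on $Y$, in any order.

The \emph{cost} of an agent is the time at which its last move ends, or $0$ if
it never moves. The \emph{makespan} of a plan is the largest cost, and its
\emph{sum of costs} is the total~\citep{stern2019}. The least sum of costs of a
feasible plan is denoted \SOC. An agent that has made its last move stays on
its target and blocks it; we then call the target \emph{settled}. A good plan
must therefore decide which targets to keep open for through traffic, and for
how long.

The main result of this paper is a deterministic polynomial-time algorithm that
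returns a feasible plan with sum of costs $O(\Delta\log^2k)\cdot\SOC$
(Theorems~\ref{thm:main} and~\ref{thm:time}). On graphs of bounded degree, which
include the grid maps used to model warehouses, the factor is $O(\log^2k)$. A
makespan-optimal plan has sum of costs at most $k\cdot\SOC$, and we know of no
better published polynomial-time guarantee for grid maps.

We also show that, on graphs of treewidth $w$ and any degree, a plan with sum
of costs at most $(1+\varepsilon)\SOC$ can be found in time
$n^{O(w\varepsilon^{-3}\log^2n)}$ (Theorem~\ref{thm:qptas}). This covers all
trees.

The main algorithm starts from the \emph{demand} of \citet{calvi2026}, the net
number of agents that still have to cross an edge of a tree. In a general graph
the remaining demand is a flow that is no longer unique, and a target can
settle only once this flow avoids it. We show that the remaining flows at times
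$2,4,8,\dots$ can be chosen \emph{independently of one another}, each by
rounding a linear program, and can then be joined into one plan.

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:lower} builds the linear programs and compares them with
\SOC. Section~\ref{sec:main} turns their solutions into a plan.
Section~\ref{sec:tw} treats bounded treewidth, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\citet{calvi2026} minimize the number of moves on trees in time linear in the
input and output. They also give a MAPF algorithm for trees with sum of costs
at most $k(n-k)$, and show that a plan that only follows the demand can be
suboptimal. Their bound is tight in the worst case, but it is not a bound
relative to \SOC. They name general graphs and warehouses as directions for
further work.

\citet{yulavelle2013} minimize the makespan of unlabeled MAPF in polynomial
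time by a flow in a time-expanded network, and show that it is at most $n+k-1$.
In particular, $\SOC\le2n^2$. \citet{okumura2023} give the TSWAP algorithm,
whose sum of costs is at most $k^2\cdot\mathrm{diam}(G)$.

\citet{ma2026} proves that minimizing the sum of costs in unlabeled MAPF is
NP-hard on general graphs when agents stay on their targets.
\citet{geft2026} proves NP-hardness on trees for distinguishable agents.

Several of our tools have precedents. \citet{blum1994} approximate the minimum
latency problem by solving a tree problem at each of a geometric sequence of
scales. \citet{karger2000} and \citet{guha2000} gather demand into large
bundles before buying edges. The greedy prices of Section~\ref{sec:lower} are
analyzed in the manner of \citet{chvatal1979}, and one step of our rounding is
a form of pipage rounding~\citep{ageev2004}. Section~\ref{sec:tw} adapts the
averaging of flows over time used by \citet{fleischer2007}. The additional
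difficulty in MAPF is that a node stores only one agent. Excess traffic can be
absorbed by slowing a plan down, but excess storage cannot, so our rounding
must respect storage exactly.

\section{Lower Bound on the Optimal Sum of Costs}\label{sec:lower}

The minimum number of moves is too weak a lower bound, even on trees with
$\Delta=3$. Take a complete binary tree with $m$ leaves and attach a path of
$10m$ targets to its root. To each leaf attach a leg made of $m$ occupied
targets followed by $10$ occupied non-targets. Then $O(m^2)$ moves suffice. By
time $3m$, however, the legs have lost fewer than $5m$ agents in total, and a
leg with a settled target has lost at least $10$. Half of the legs thus have no
settled target, and $\SOC=\Omega(m^3)$. A useful bound must account for where
waiting agents are stored.

Orient the edges arbitrarily. A \emph{flow} is a vector $f\in\mathbb R^E$, and
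$\dv f(v)$ is its net outflow at $v$. Besides $\|f\|_1$ and $\|f\|_\infty$, we
use $\|f\|_0$, the number of edges with nonzero flow. Sets of nodes are
identified with their indicator vectors. We need the following standard
facts~\citep{ahuja1993,yulavelle2013}.
\begin{enumerate}
\item[(F1)] A flow supported on a forest is a sum of positively weighted paths
that follow its direction on every edge. They lead from nodes of positive
divergence to nodes of negative divergence.
\item[(F2)] Among the flows with a given divergence, one that minimizes
$\|\cdot\|_1$ is supported on a forest. We call it a \emph{shortest forest
flow}. It is integral if the divergence is.
\item[(F3)] A feasible, bounded minimum-cost flow problem with integer bounds
on edges, nodes and divergences has an integral optimum.
\item[(F4)] The \emph{time-expanded network} has a node $(v,t)$ of capacity $1$
for each $v\in V$ and $0\le t\le H$. It has an arc from $(u,t)$ to $(v,t+1)$
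when $u=v$ (a wait) or $uv\in E$ (a move). An integral flow that sends one unit
from each node of $S\times\{0\}$ to time $H$ gives a plan, once each swap is
replaced by two waits.
\end{enumerate}
All of these objects can be computed in polynomial time.

Fix a positive integer $T$, the \emph{scale}. Call a node \emph{spare} if it is
not a target, and let $s(Q)$ be the number of spare nodes in $Q\subseteq V$. We
give spare nodes a price for storing an agent at time $T$. For this we use two
searches, each of which takes a set $U\subseteq V$ and a number $\lambda$.
\begin{itemize}
\item The \emph{core search} returns a connected $Q\subseteq V\setminus U$ with
$s(Q)=T$ and $|Q|\le8\lambda$. It fails only if no connected
$Q\subseteq V\setminus U$ has $s(Q)\ge T$ and $|Q|\le4\lambda$.
\item The \emph{branch search} returns a connected $Q\subseteq V\setminus U$
adjacent to $U$ with $1\le s(Q)\le T$ and $T|Q|\le2\lambda s(Q)$. It fails only
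if no such set has $T|Q|\le\lambda s(Q)$.
\end{itemize}

Both run in polynomial time by a theorem of \citet{garg2005}: given nonnegative
edge costs, a root and an integer $m$, one can find in polynomial time a tree
with at least $m$ nodes that contains the root and costs at most twice the
minimum. Give the edges of $G$ cost $1$, attach $n$ leaves of cost $0$ to each
spare node outside $U$, and ask for $s(n+1)$ nodes. This amounts to asking for
$s$ spare nodes, and pruning leaves makes the number exactly $s$. For the core
search, take $s=T$ and try every root in $G-U$. For the branch search, contract
$U$ into the root, try $s=1,\dots,T$, and take the branch $Q$ at the root with
least $|Q|/s(Q)$.

\begin{algorithm}[ht]
\caption{$\sites(T)$}\label{alg:sites}
\begin{algorithmic}[1]
\ENSURE Disjoint connected sets, called \emph{sites}, each with a price
\STATE $U\gets\emptyset$
\FOR{$\lambda=T,2T,4T,\dots$, ending with the first $\lambda\ge4nT$}
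  \WHILE{the core search returns a set $Q$}
    \STATE Make $Q$ a site of price $\lambda$ with no parent (a \emph{core})
    \STATE $U\gets U\cup Q$
  \ENDWHILE
  \WHILE{the branch search returns a set $Q$}
    \STATE Make $Q$ a site of price $\lambda$ with an adjacent site as parent
    \STATE $U\gets U\cup Q$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sites} assigns the prices. We write $p(Q)$ for the price of
a site and $p(v)=p(Q)$ for $v\in Q$. Prices never decrease in the order in
which sites are created.

\begin{lemma}\label{lem:sites}
Every site $Q$ satisfies $s(Q)\le T$ and $T|Q|\le8p(Q)s(Q)$. The site $Q$ and
its ancestors have at most $12p(Q)$ nodes in total.
\end{lemma}
\begin{proof}
The first claim holds by construction. For the second, consider the non-core
sites of price $\lambda$ among $Q$ and its ancestors. They are consecutive in
the chain of ancestors. If they had $T$ spare nodes, a shortest run of them
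with at least $T$ spare nodes would have fewer than $2T$. The union of this run
would be connected and have at most $4\lambda$ nodes, although the core search
had already failed in round $\lambda$. So they have fewer than $T$ spare nodes,
and hence at most $2\lambda$ nodes. Summing over $\lambda\le p(Q)$ gives at
most $4p(Q)$, and the core adds at most $8p(Q)$.
\end{proof}

\begin{lemma}\label{lem:prices}
Let $P$ be a connected set, and let $P'\subseteq P$ consist of between $T$ and
$3T$ spare nodes. Then every node of $P'$ lies in a site, and every
$B\subseteq P'$ satisfies
\[
\sum_{v\in B}p(v)\le2T|B|+6T\,|P\cap Y|\,(1+\ln3T).
\]
\end{lemma}
\begin{proof}
Let $y=|P\cap Y|$. Suppose that $m\ge1$ nodes of $P'$ are outside $U$ at the
end of round $\lambda$. We claim that $\lambda<T(1+3y/m)$.

If a component of $P\setminus U$ has at least $T$ spare nodes, prune it to a
connected set with exactly $T$. This set has at most $T+y$ nodes. The core
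search failed, so $4\lambda<T+y$, and the claim follows from $m\le3T$.
Otherwise $P$ meets $U$, so every component of $P\setminus U$ is adjacent to
$U$. Together the components have at least $m$ spare nodes and at most $y$
targets, so one of them has $|Q|\le(1+y/m)s(Q)$. The branch search failed, so
$\lambda<T(1+y/m)$.

Applied to the last round, the claim shows that all of $P'$ lies in sites. If
the $m$th largest price $p$ in $P'$ exceeds $T$, then at least $m$ nodes of
$P'$ were outside $U$ after round $p/2$. Thus $p\le2T+6Ty/m$ in every case, and
we sum over $m\le|B|\le3T$.
\end{proof}

Let $\LP(T)$ be the minimum of
\begin{equation}\label{eq:lp}
\|f\|_1+\|r\|_1+p\cdot b
\quad\text{subject to}\quad
\begin{cases}
\dv(f+r)=S-Y,\\
\|f\|_\infty\le2T,\\
\dv r\le b.
\end{cases}
\end{equation}
Here $f$ and $r$ are flows, $0\le b(v)\le1$ on the spare nodes of sites, and
$b(v)=0$ elsewhere. The flow $f$ stands for the moves before time $T$, the flow
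$r$ for the remaining demand, and $b$ for the stored agents.

\begin{lemma}\label{lem:lp}
Suppose that $N_T$ agents have cost greater than $T$ in an optimal plan. Then
$\LP(T)\le\SOC+14\,TN_T(1+\ln3T)$.
\end{lemma}
\begin{proof}
Let $X$ be the set of occupied nodes at time $T$. Let $f$ and $r$ be the net
flows of the moves before and after that time. Then $\|f\|_\infty\le T$,
$\dv r=X-Y$ and $\|f\|_1+\|r\|_1\le\SOC$. Delete the targets that are settled
at time $T$ to obtain a graph $G'$. This graph supports $r$ and contains $N_T$
targets. Also $|X\setminus Y|\le N_T$.

In each component of $G'$ with fewer than $T$ spare nodes, replace $r$ by a
shortest forest flow within that component. By (F1) this flow is less than $T$
on every edge, so we can transfer it from $r$ to $f$. Now $\dv r\le B$, where
$B$ is the part of $X\setminus Y$ in the other components.

We cut each of the other components into parts with between $T$ and $3T$ spare
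nodes, each of which is connected after adding at most one node. Root a
spanning tree of the component. While it has more than $3T$ spare nodes, take a
deepest node $v$ whose subtree has at least $T$. If the subtrees of the
children of $v$ have at least $T$ spare nodes together, remove a minimal
collection of them with at least $T$. Otherwise remove the subtree of $v$. Each
removed part has fewer than $2T$ spare nodes, and what remains at the end is
the last part.

At most $N_T$ parts meet $B$. With their added nodes, they contain at most
$2N_T$ targets, counted with multiplicity. By Lemma~\ref{lem:prices}, $b=B$ is
allowed in~\eqref{eq:lp}, and $p\cdot b\le2TN_T+12TN_T(1+\ln3T)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $J=\lceil\log_2k\rceil$. Then
$\sum_{j=1}^{J-1}\LP(2^j)=O(\log k)\cdot\SOC$.
\end{theorem}
\begin{proof}
An agent of cost $c$ contributes at most $2c$ to $\sum_j2^jN_{2^j}$, so this
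sum is at most $2\SOC$. Now apply Lemma~\ref{lem:lp}.
\end{proof}

\section{Bounded Suboptimal Unlabeled MAPF on Graphs of Bounded Degree}
\label{sec:main}

We now build a plan whose sum of costs is within $O(\Delta\log k)$ of the bound
in Theorem~\ref{thm:lower}. If $\Delta>k$, we simply return a makespan-optimal
plan, whose sum of costs is at most $k\cdot\SOC\le\Delta\cdot\SOC$. We
therefore assume that $\Delta\le k$.

\subsection{Algorithm Description}

A \emph{snapshot} at scale $T$ is a pair of flows $(f,r)$ such that
\[
\dv(f+r)=S-Y,\qquad\|f\|_\infty\le14T,\qquad Y+\dv r\le1 .
\]
The last condition says that no node holds more than one agent after $f$ is
carried out. Negative amounts are allowed. The \emph{weight} of the snapshot is
$\|f\|_1+T\|r\|_0$, so every edge with remaining demand is charged $T$, however
small that demand is.

Algorithm~\ref{alg:main}, \main, computes one snapshot per scale with \round.
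It links consecutive snapshots with \splice, and turns the links into moves
with \execute.

\begin{algorithm}[ht]
\caption{$\main(G,S,Y)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Delta\le k$
\ENSURE A feasible plan
\STATE $d\gets$ a shortest forest flow with divergence $S-Y$
\STATE $(f_0,r_0)\gets(0,d)$ and $(f_J,r_J)\gets(d,0)$
\FOR{$j=1,\dots,J-1$}
  \STATE $(f_j,r_j)\gets\round(2^j)$
\ENDFOR
\FOR{$j=0,\dots,J-1$}
  \STATE $g_j\gets\splice(j)$
\ENDFOR
\RETURN $\execute(g_0,\dots,g_{J-1})$
\end{algorithmic}
\end{algorithm}

\paragraph{The routine $\round(T)$.}
Run $\sites(T)$ and let $(f,r,b)$ be optimal in~\eqref{eq:lp}. We call $b$ the
\emph{mass}. A site $Q$ is \emph{empty}, \emph{full} or \emph{partial} if its
mass is $0$, $s(Q)$ or strictly in between. The \emph{family} of a site
consists of the site and its descendants, and the family of a core is a
\emph{depot}.

Span each depot by a tree, using a spanning tree of every site and one edge
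from every non-core site to its parent. Root this tree at a node of the core,
the \emph{center}. The \emph{top} of a site is its node nearest to the center
in this tree. For any mass vector $b$, let $\gamma(b)$ be the flow that sends
all mass to the centers along these trees, and let $\bar b$ be the mass that
arrives there. Thus $\dv\gamma(b)=b-\bar b$.

Let $q$ be a shortest forest flow with the same divergence as $r-\gamma(b)$,
and put $\tilde r=\gamma(b)+q$. Then $\dv\tilde r=\dv r$ and
$\dv q\le\bar b$. View the support of $q$ as a forest on $V$, and root each of
its trees. Call one of its edges \emph{thick} if $|q(e)|\ge T$, and \emph{thin}
otherwise. Deleting the thin edges cuts the forest into \emph{zones}, some of
which may be single nodes. The \emph{exit} of a zone is the thin edge from its
highest node to that node's parent, if there is one. Let $b_Z$ be the
restriction of $b$ to the depots centered in zone $Z$.

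Decompose $q$ into paths by (F1). A path is \emph{rising} if it uses the exit
of the zone in which it starts. Any other path consists of a piece inside its
starting zone, followed by a possibly empty \emph{tail}. Accordingly, write
\[
q=q^\uparrow+q^\downarrow+\sum_Zq_Z ,
\]
where $q^\uparrow$ sums the rising paths, $q^\downarrow$ the tails, and $q_Z$
the initial pieces in $Z$. Note that $\dv q_Z\le\bar b_Z$. The routine has four
steps, of which the last three are done in each zone $Z$ separately.
\begin{enumerate}
\item Let $a_Z<T$ be the weight of the rising paths that start in $Z$. If
$a_Z>0$, let $K_Z$ be a smallest core among the depots with positive mass
centered in $Z$, and let $c_Z$ be its center. Extend each of these paths
backwards inside $Z$ so that it starts at $c_Z$. This turns $q^\uparrow$ into a
flow $\hat q$. Find a flow $h$ and numbers $z_Z\in[0,1]$ that minimize
$\|h\|_1+\sum_Zz_Z|K_Z|$, subject to
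$\lfloor\hat q/T\rfloor\le h\le\lceil\hat q/T\rceil$, to $\dv h(c_Z)\le z_Z$,
and to $\dv h\le0$ at all other nodes. The point $(\hat q/T,\,a_Z/T)$ is
feasible and the objective is linear within these bounds, so by (F3) we may
take $h$ and $z$ integral. Let $b^\uparrow$ fill the cores $K_Z$ with $z_Z=1$.

\item Call a site \emph{heavy} if its family has mass at least $T$ under $b$.
Take each site that is not heavy and whose parent is heavy or absent.
Redistribute the mass of its family within that family, filling sites in their
order of creation.

\item Attach a separate copy of each depot tree to $Z$ at its center. Visit the
nodes of the resulting tree, children before parents. At a node $v$, while two
partial sites have their tops in the subtree of $v$, move mass from the later
site to the earlier one until one of them is no longer partial. Let $b''_Z$ be
the result, and let $d_Z$ be the flow on the tree $Z$ with divergence
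$\bar b''_Z-\bar b_Z$.

\item Empty the remaining partial site, if there is one, and the core $K_Z$, if
it is defined. This removes mass at most $2T$ and leaves a vector $b'_Z$.
Decompose $q_Z+d_Z$ by (F1). At each center whose depot lost mass $m$, delete
paths of total weight $m$ that start there, or all of them if they weigh less.
Call the remaining flow $q'_Z$.
\end{enumerate}
With $b'=\sum_Zb'_Z$, the routine returns $(f',r')$, where
\[
r'=Th+\gamma(b^\uparrow+b')+\sum_Zq'_Z,\qquad f'=f+\tilde r-r'.
\]

\paragraph{The routine $\splice(j)$.}
Put $T=2^j$, $\varphi=f_{j+1}-f_j$ and $\psi=r_j-r_{j+1}$. The flow
$(\varphi-\psi)/T$ has divergence zero. Among the flows $c$ of divergence zero
that lie between its floor and its ceiling, minimize
$\sum_{e:\psi(e)=0}|c(e)|$. Take $c$ integral, by (F3), and return
$g_j=\psi+Tc$.

\paragraph{The routine \execute.}
This routine first simulates a fluid. Set
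\[
A=43\Delta,\qquad L=J+\lceil\log_2A\rceil,\qquad C_t=4A+t/L,\qquad
\rho_j=4AL(2^j-1).
\]
Node $v$ holds an amount $x_t(v)$ of fluid, with $x_0=S$. Each direction of
each edge has a \emph{pending} amount, initially zero. At time $\rho_j$ the
flow $g_j$ is \emph{released}: on each edge $e$, the pending amount in the
direction of $g_j$ grows by $|g_j(e)|$. Let $I_t(v)$ and $R_t(v)$ be the total
pending amounts into and out of $v$ at time $t$, after any release. In timestep
$t$, node $v$ sends out
\[
o_t(v)=\min\bigl(x_t(v),\,R_t(v)/C_t\bigr).
\]
It serves its edges in a fixed order, giving each at most a fraction $1/C_t$ of
its pending amount. What is sent is subtracted from the pending amount.

A node $v$ is \emph{touched} if some $g_j$ is nonzero on an edge at $v$. In
that case let $\ell(v)$ be the last such $j$, and put $\rho(v)=\rho_{\ell(v)}$.
Otherwise put $\rho(v)=0$. For a target $y$, let $\theta(y)$ be the first time
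$t\ge\rho(y)$ with $I_t(y)\le1$.

Now consider flows from $S\times\{0\}$ in the time-expanded network with a
horizon $H>\max_y\theta(y)$. For such a flow, let $a_t(y)$ be the amount that
moves into $y$ in timesteps $t,\dots,H-1$, and let $e(y)$ be the amount that
ends at $(y,H)$. Find an integral flow that minimizes the affine function
\[
\Phi=\sum_{y\in Y}\Bigl(\theta(y)+\sum_{t=\theta(y)}^{H-1}
\bigl(a_t(y)+1-e(y)\bigr)\Bigr).
\]
Starting from $H=1+\max_y\theta(y)$, double $H$ until the minimum is less than
$H$. Return the plan given by (F4).

\subsection{Algorithm Correctness}

We establish the guarantee of each routine in turn.

\subsubsection{Correctness of \round}

\begin{lemma}\label{lem:close}
We have $\|r'-\tilde r\|_\infty\le12T$.
\end{lemma}
\begin{proof}
Write
\[
r'-\tilde r=(Th-q^\uparrow)-q^\downarrow+\gamma(b^\uparrow)
+\sum_Z(q'_Z-q_Z)+\gamma(b'-b).
\]
We show that on each edge the five terms are at most $2T$, $T$, $T$, $3T$ and
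$5T$ in absolute value.

For the first term, $|Th-\hat q|\le T$ and $|\hat q-q^\uparrow|\le T$.

For the second, a tail starts with a thin edge that points away from the root,
and so it only descends. On a thin edge, $|q^\downarrow|\le|q|<T$. A tail that
uses a thick edge has entered the zone of that edge through its exit, which is
thin. Hence $|q^\downarrow|<T$ there too.

The third bound holds because $b^\uparrow$ has mass at most $T$ in each depot.

For the last two terms, take a node $v$ of the tree of Step~3, and consider the
total mass of the sites whose tops lie in the subtree of $v$. Step~3 leaves
this total unchanged until $v$ has been processed. After that, at most one of
these sites is partial, and only that site can change. So Step~3 changes the
total by at most $T$. As Step~2 moves no mass between depots,
$\|d_Z\|_\infty\le T$. Step~4 deletes paths of weight at most $2T$. Zones are
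disjoint, so the fourth bound follows.

Finally, on an edge $e$ of a depot tree, $|\gamma(b'-b)|$ is the change of the
mass below $e$. At most one site lies on both sides of $e$, and it contributes
at most $T$. Consider the sites entirely below $e$. Step~2 changes their mass
by at most $T$, because at most one redistributed family lies on both sides of
$e$. Step~3 changes it by at most $T$, and Step~4 by at most $2T$.
\end{proof}

\begin{lemma}\label{lem:snapshot}
The pair $(f',r')$ is a snapshot at scale $T$.
\end{lemma}
\begin{proof}
We have $\dv(f'+r')=\dv(f+\tilde r)=S-Y$, and Lemma~\ref{lem:close} gives
$\|f'\|_\infty\le14T$. Since $\dv(q_Z+d_Z)\le\bar b''_Z$, the deletions of
Step~4 ensure that $\dv q'_Z\le\bar b'_Z$. A core has exactly $T$ spare nodes,
so $\dv(Th)\le\bar b^\uparrow$. Therefore $\dv r'\le b^\uparrow+b'$. Step~4
empties every $K_Z$, so $b^\uparrow$ and $b'$ have disjoint supports. Their sum
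is thus at most $1$ on spare nodes, and it is $0$ on targets.
\end{proof}

\begin{lemma}\label{lem:weight}
The weight of $(f',r')$ is $O(\LP(T))$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sites} gives $\|\gamma(b)\|_1\le12\,p\cdot b$. Hence $\|q\|_1$
and $\|\tilde r\|_1$ are $O(\LP(T))$. There are at most $\|q\|_1/T$ thick
edges, and they support all the flows $q'_Z$.

The extensions of Step~1 put at most $T$ on each thick edge, so
$\|\hat q\|_1\le2\|q\|_1$. The weight $a_Z$ is at most the total mass of $b_Z$,
and $|K_Z|\le8p(v)$ whenever $b_Z(v)>0$. Comparing $(h,z)$ with the fractional
point of Step~1 gives
\[
T\bigl(\|h\|_0+\|\gamma(b^\uparrow)\|_0\bigr)
\le\|\hat q\|_1+\sum_Za_Z|K_Z|\le2\|q\|_1+8\,p\cdot b .
\]

We turn to $\gamma(b')$. A parent is created before its children. So after
Step~2, every proper ancestor of a nonempty site is full or heavy. Step~3
preserves this, because it changes only partial sites. A site that is nonempty
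after Step~4 was full after Step~3. Hence $\|\gamma(b')\|_0$ is at most the
total size of the sites that are heavy, or full after Step~3.

Steps~2 and~3 do not increase the total price of the mass. By
Lemma~\ref{lem:sites}, the full sites therefore satisfy
$\sum T|Q|\le8\,p\cdot b$. For a heavy site, $T|Q|$ is at most $|Q|$ times the
mass of its family under $b$. A unit of mass at $v$ is charged in this way only
by the site of $v$ and its ancestors. By Lemma~\ref{lem:sites} again, the heavy
sites satisfy $\sum T|Q|\le12\,p\cdot b$.

Altogether $T\|r'\|_0=O(\LP(T))$. Outside the support of $r'$ we have
$f'=f+\tilde r$, so Lemma~\ref{lem:close} gives
$\|f'\|_1\le\|f\|_1+\|\tilde r\|_1+12T\|r'\|_0=O(\LP(T))$.
\end{proof}

\subsubsection{Correctness of \splice}

The flow $d$ is integral, with $\|d\|_\infty\le k$ and $\|d\|_1\le\SOC$. So
$(f_0,r_0)$ and $(f_J,r_J)$ are snapshots at scales $1$ and $2^J$, each of
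weight at most \SOC. Let $w_j$ be the weight of $(f_j,r_j)$. The next lemma is
the reason why the snapshots need not agree with one another.

\begin{lemma}\label{lem:splice}
For $0\le j<J$, we have $\|g_j\|_\infty\le43\cdot2^j$ and
$2^j\|g_j\|_0\le w_j+w_{j+1}$. The vector $S-\dv(g_0+\dots+g_j)$ is at most $1$
at every node, and it equals $Y$ when $j=J-1$.
\end{lemma}
\begin{proof}
We have $|g_j-\varphi|\le T$ and $|\varphi|\le28T+14T$ on every edge, which
gives the first bound. By the choice of $c$,
$\sum_{e:\psi(e)=0}|c(e)|\le\|\varphi\|_1/T$. Since $c$ is integral,
$T\|g_j\|_0\le T\|\psi\|_0+\|\varphi\|_1\le w_j+w_{j+1}$. Finally,
$\dv g_j=\dv\varphi$, so the vector in the statement is
$S-\dv f_{j+1}=Y+\dv r_{j+1}$.
\end{proof}

\subsubsection{Correctness of \execute}

Put $W=\sum_v2^{\ell(v)}$, where the sum is over the touched nodes. By
Lemma~\ref{lem:splice},
\begin{equation}\label{eq:W}
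W\le2\sum_{j=0}^{J-1}2^j\|g_j\|_0\le4\sum_{j=0}^Jw_j .
\end{equation}
The flows $g_0,\dots,g_j$ release at most $2A\cdot2^j$ on the edges at any one
node. This is the only place where the degree is used. As
$C_{\rho_j}=4A\cdot2^j$, at all times
\begin{equation}\label{eq:load}
I_t(v)\le C_t/2\qquad\text{and}\qquad R_t(v)\le C_t/2 .
\end{equation}
Sending fluid does not change $x_t+I_t-R_t$, and releasing $g_j$ subtracts
$\dv g_j$ from it. Lemma~\ref{lem:splice} therefore gives
\begin{equation}\label{eq:inv}
x_t(v)+I_t(v)-R_t(v)\;
\begin{cases}
\le1&\text{for all }t,\\
=Y(v)&\text{for }t\ge\rho(v).
\end{cases}
\end{equation}
In particular, an untouched node has $x_t(v)=Y(v)$ at all times. Below we drop
the node from the notation when it is fixed.

\begin{lemma}\label{lem:fluid}
We have $0\le x_t(v)\le1$ for all $t$ and $v$. Hence the fluid is a flow in the
time-expanded network for every horizon.
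\end{lemma}
\begin{proof}
By induction on $t$. A node sends no more than it holds, and it receives at
most $I_t/C_t$. If $o_t=x_t$, then $x_{t+1}\le I_t/C_t\le1/2$. Otherwise
$o_t=R_t/C_t$, and by~\eqref{eq:inv},
\[
x_{t+1}\le x_t+(I_t-R_t)/C_t\le x_t+(1-x_t)/C_t\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:holes}
We have $\sum_{y\in Y}\sum_{t\ge0}(1-x_t(y))=O(ALW)$.
\end{lemma}
\begin{proof}
The total amount of fluid is $k$, so the sum equals
$\sum_{v\notin Y}\sum_tx_t(v)$. Fix a touched spare node $v$. The fluid that
waits at $v$ in timestep $t$ is $u_t=x_t-o_t$, and
$C_tu_t=\max(0,C_tx_t-R_t)$. Let $\zeta_t$ be $1$ for $t<\rho(v)$ and $0$
afterwards. We have
\[
C_tx_{t+1}\le C_tu_t+I_t,\qquad I_t\le R_t-x_t+\zeta_t,\qquad
R_{t+1}\ge R_t-o_t,
\]
where the second inequality is~\eqref{eq:inv}. Together these give
$C_tx_{t+1}-R_{t+1}\le(C_t-1)u_t+\zeta_t$. The right side is nonnegative and
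$C_{t+1}=C_t+1/L$, so
\[
C_{t+1}u_{t+1}\le C_tu_t-u_t+\zeta_t+x_{t+1}/L .
\]
Summing over $t<H$ and using $L\ge2$, we obtain
\[
\sum_{t<H}u_t\le C_0+\rho(v)+\tfrac12+\tfrac12\sum_{t<H}x_t .
\]
Also $\sum_to_t\le2A\cdot2^{\ell(v)}$, and $x_t=u_t+o_t$. It follows that
$\sum_{t<H}x_t=O(AL\,2^{\ell(v)})$ for every $H$. Now sum over $v$.
\end{proof}

\begin{lemma}\label{lem:targets}
Every $\theta(y)$ is finite, and
\[
\Psi:=\sum_{y\in Y}\Bigl(\theta(y)+\sum_{t\ge\theta(y)}I_t(y)\Bigr)=O(ALW).
\]
\end{lemma}
\begin{proof}
An untouched target contributes $0$. Fix a touched target $y$, and put
$\rho=\rho(y)$ and $\eta=\sum_t(1-x_t)$. From time $\rho$ on, $I_t$ and $R_t$
are nonincreasing, and $I_t=R_t+1-x_t$. So the contribution of $y$ is
\begin{equation}\label{eq:contrib}
\rho+\sum_{t\ge\rho}\min(1,I_t)\le\eta+\rho+\sum_{t\ge\rho}\min(1,R_t).
\end{equation}
At most $2\eta$ timesteps have $x_t<1/2$. In every other timestep $t\ge\rho$,
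\eqref{eq:load} gives $o_t=R_t/C_t$, so $R_{t+1}=(1-1/C_t)R_t$. Put
$a=\rho+\lfloor2\eta\rfloor$. The sequence $C_t$ increases, and
$R_\rho\le A\,2^J\le2^L$. Hence, for $t\ge a$,
\[
R_t\le2^L\exp\Bigl(-\sum_{i=a}^{t-1}\frac1{C_i}\Bigr)
\le\Bigl(\frac{2C_a}{C_t}\Bigr)^{L}.
\]
The integer $a'=2a+4AL$ satisfies $C_{a'}=2C_a$. Comparison with an integral
gives $\sum_{t\ge a'}R_t\le1+LC_{a'}/(L-1)\le1+4C_a$. Thus~\eqref{eq:contrib}
is at most $\eta+a'+1+4C_a=O(\eta+AL\,2^{\ell(y)})$. Summing over $y$ and
applying Lemma~\ref{lem:holes} completes the proof.
\end{proof}

\begin{lemma}\label{lem:execute}
The routine \execute{} returns a feasible plan with sum of costs at most $\Psi$.
\end{lemma}
\begin{proof}
For the fluid and $t\ge\theta(y)$, we have $a_t(y)=I_t(y)-I_H(y)$, and
$1-e(y)\le I_H(y)$ by~\eqref{eq:inv}. So the fluid has $\Phi\le\Psi$. By
Lemma~\ref{lem:fluid} and (F3), so does the integral optimum. The doubling
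therefore stops at the latest when $H>\Psi$.

When it stops, $\Phi<H$. A target with $e(y)=0$ would contribute at least $H$,
so every target is occupied at time $H$. Replacing swaps by waits does not
increase $\Phi$. If the agent that ends on $y$ has cost $c$, then $a_t(y)\ge1$
for all $t<c$. Hence $c$ is at most the term of $y$ in $\Phi$.
\end{proof}

\subsection{Algorithm Suboptimality}

\begin{theorem}\label{thm:main}
On every connected graph of maximum degree $\Delta$, and for all sets of
$k\ge2$ starting nodes and targets, the algorithm returns a feasible plan with
sum of costs $O(\Delta\log^2k)\cdot\SOC$.
\end{theorem}
\begin{proof}
The case $\Delta>k$ was handled above. Otherwise $AL=O(\Delta\log k)$.
Lemma~\ref{lem:weight} and Theorem~\ref{thm:lower} give
$\sum_jw_j=O(\log k)\cdot\SOC$, and by~\eqref{eq:W} the same bound holds for
$W$. By Lemmas~\ref{lem:targets} and~\ref{lem:execute}, the plan is feasible
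and has sum of costs $O(ALW)$.
\end{proof}

\subsection{Algorithm Complexity}

\begin{theorem}\label{thm:time}
The algorithm is deterministic and runs in time polynomial in $n$.
\end{theorem}
\begin{proof}
There are $O(\log k)$ scales. At each of them, \sites{} makes $O(n)$ searches.
The routines \round{} and \splice{} solve a constant number of linear programs
of polynomial size. Step~3 makes at most $n$ transfers, since each one reduces
the number of partial sites.

As $W\le nk$, Lemma~\ref{lem:targets} shows that $\Psi$ is polynomial in $n$.
The fluid is simulated up to time $\max_y\theta(y)\le\Psi$. A timestep uses
only sums, differences, minima and one round of divisions by $C_t$. It
multiplies the common denominator by $4AL+t$, so all numbers have polynomial
length. Finally, every horizon that is tried is at most $2\Psi+2$.
\end{proof}

\section{Near-Optimal Unlabeled MAPF on Graphs of Bounded Treewidth}
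\label{sec:tw}

Fluid plans also give an approximation scheme. We show that some near-optimal
fluid plan changes its rates only a polylogarithmic number of times, so that
dynamic programming can find it. No bound on the degree is needed.

\subsection{Algorithm Description}

We aim for the factor $1+5\varepsilon$, where $1/\varepsilon$ is a power of
two. Since $\SOC\le2n^2$ is an integer, we may assume that
$1/\varepsilon=O(n^2)$. Let $P$ be the least positive integer with
$(1+\varepsilon)^P\ge40n^3(2P+1)$, and let $M$ be the least power of two with
$M\ge(2P+2)/\varepsilon$. Then $P=O(\varepsilon^{-1}\log n)$. For
$i\in\mathbb Z$ define
\[
\omega_i=\bigl\lfloor(1+\varepsilon)^{P-|i-P|}\bigr\rfloor,\qquad
\Omega=\sum_i\omega_i,\qquad N=\Omega\cdot2^{\lceil\log_2(2n^2)\rceil}.
\]
The weight $\omega_i$ is positive exactly for $0\le i\le2P$. We have
$\Omega\ge(1+\varepsilon)^P$, and $N$ is polynomial in $n$.

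Divide time into \emph{windows} as follows. Put $D_0=M/\varepsilon$, and begin
with $\min(D_0,2n^2)$ windows of one timestep. Then, for each
$D=D_0,2D_0,4D_0,\dots$ with $D<2n^2$, add a \emph{block} of $M+2P+1$ windows
of $(1+\varepsilon)D/M$ timesteps each. This length is an integer. The block
lasts at most $(1+\varepsilon)^2D$ timesteps, so the total duration $H$ is at
most $18n^2$.

A \emph{coarse plan} assigns a nonnegative multiple of $1/N$ to each window and
each direction of each edge. This amount of fluid is moved in equal parts in
the timesteps of the window. With $x_0=S$, the amounts $x_t(v)$ held and
$o_t(v)$ sent must satisfy
\begin{equation}\label{eq:coarse}
0\le x_t(v)\le1,\qquad o_t(v)\le x_t(v)+\frac1{20n^3},\qquad x_H(v)=Y(v).
\end{equation}
The \emph{deadline} of a target is the end of the last window in which fluid
moves into it, or $0$ if there is none.

The algorithm finds a coarse plan with the least sum of deadlines. It deletes
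from the time-expanded network the moves that this coarse plan does not use. It
then computes an integral maximum flow from $S\times\{0\}$ to $Y\times\{H\}$
and applies (F4).

\subsection{Algorithm Correctness}

\begin{lemma}\label{lem:coarse-real}
From any coarse plan, the last step produces a feasible plan whose sum of costs
is at most the sum of the deadlines.
\end{lemma}
\begin{proof}
Give the wait arc out of $(v,t)$ the value $x_t(v)-o_t(v)$. Together with the
moves, this satisfies flow conservation and all capacities, and has value $k$.
Only wait arcs can be negative, and their negative parts total at most
$nH/(20n^3)<1$. So every cut has capacity greater than $k-1$. Capacities are
integers, so an integral flow of value $k$ exists. In the resulting plan, no
agent moves into a target after its deadline.
\end{proof}

\subsection{Algorithm Suboptimality}

\begin{lemma}\label{lem:real-coarse}
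Some coarse plan has sum of deadlines at most $(1+5\varepsilon)\SOC$.
\end{lemma}
\begin{proof}
An optimal plan has makespan at most $2n^2$; extend it by waits. Copy its first
timesteps into the windows of length one. The block of $D$ imitates the part of
the plan between times $D$ and $2D$, as follows.

Put $\delta=D/M$. Delay this part by a random number $u$ of timesteps, chosen
with probability $\pi(u)=\omega_{\lfloor u/\delta\rfloor}/(\delta\Omega)$. Pad
it with waits to $(M+2P+1)\delta$ timesteps, and take expectations. Let $X_a$
be the set of occupied nodes at time $D+a$ for $0\le a\le D$, and extend it
constantly to all $a\in\mathbb Z$. The expected amount at $v$ after $i$
timesteps is $\xi_i(v)=\sum_a\pi(i-a)X_a(v)$. The expected amount that $v$
sends in the next timestep is at most $\xi_i(v)$. Since
$\omega_j\le(1+\varepsilon)\omega_{j\pm1}+2$, whenever $|i-i'|\le\delta$ we have
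\begin{equation}\label{eq:smooth}
\xi_i(v)\le(1+\varepsilon)\xi_{i'}(v)+\frac{2(2P+1)}{\Omega}
\le(1+\varepsilon)\xi_{i'}(v)+\frac1{20n^3}.
\end{equation}

Assign the expected moves of each successive group of $\delta$ timesteps to one
window. These amounts are multiples of $1/(\delta\Omega)$, and hence of $1/N$.
Within a window, $x_t(v)$ is a convex combination of the values of $\xi(v)$ at
the two ends of the group. Also $o_t(v)$ is at most the maximum of
$\xi_i(v)/(1+\varepsilon)$ over the group. So~\eqref{eq:smooth} gives the
inequalities in~\eqref{eq:coarse}. The block leads from $X_0$ to $X_D$, so
consecutive blocks fit together and $x_H=Y$.

Let a target be settled at time $c$ in the optimal plan. If $c\le D_0$, its
deadline is $c$. Otherwise $D<c\le2D$ for some block. The last group with a
move into the target ends within $c-D+(2P+2)\delta\le c-D+\varepsilon D$
timesteps, and the block starts by time $(1+\varepsilon)^2D$. The deadline is
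therefore at most
\[
(1+\varepsilon)^2D+(1+\varepsilon)(c-D+\varepsilon D)\le(1+5\varepsilon)c.
\qedhere
\]
\end{proof}

\subsection{Algorithm Complexity}

\begin{theorem}\label{thm:qptas}
On a connected graph of treewidth $w$, and for $0<\varepsilon\le1$, a feasible
plan with sum of costs at most $(1+\varepsilon)\SOC$ can be computed in time
$n^{O(w\varepsilon^{-3}\log^2n)}$.
\end{theorem}
\begin{proof}
There are $m=O(\varepsilon^{-3}\log^2n)$ windows. Call the \emph{profile} of a
node the list of its total inflow and total outflow in each window. The
conditions~\eqref{eq:coarse} at a node, and its deadline, depend only on its
profile. In a coarse plan, each entry is a multiple of $1/N$ between $0$ and
$2H+1$. So there are $n^{O(m)}$ profiles.

Compute a nice tree decomposition of width $O(w)$ in which each edge is
introduced once. This takes time $2^{O(w)}n^{O(1)}$
\citep[Chapter~7]{cygan2015}. For each bag, tabulate the least sum of deadlines
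of the nodes already forgotten. The table is indexed by the profiles that the
edges introduced so far give to the nodes of the bag. A new node starts with
the zero profile. For a new edge, try all values of its $2m$ amounts. At a
join, add the profiles from the two sides. When a node is forgotten,
check~\eqref{eq:coarse}, and add its deadline if it is a target.

Each table has $n^{O(wm)}$ entries and is filled in time $n^{O(wm)}$. This
finds a coarse plan with the least sum of deadlines.
Lemmas~\ref{lem:coarse-real} and~\ref{lem:real-coarse} give the factor
$1+5\varepsilon$, and we rescale $\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

On graphs of bounded degree, the sum of costs of unlabeled MAPF can be
approximated within $O(\log^2k)$ in polynomial time. The proof also shows that
the minimum number of moves, added to the values $\LP(2^j)$ of $O(\log k)$
independent flow problems, determines \SOC{} up to that factor.

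The two logarithms have different origins. One comes from the number of scales
and from the greedy prices. The other comes from the gradual decay of the
pending amounts in \execute. We have not shown that either is necessary, and we
have not tried to make the constants practical.

The factor $\Delta$ appears because the rounding controls the traffic on edges,
while agents compete for nodes. Theorem~\ref{thm:qptas} avoids this factor, but
it needs bounded treewidth and quasi-polynomial time. Natural next questions
are whether grid maps admit a constant factor in polynomial time, and whether
trees admit a polynomial-time approximation scheme.

\begin{thebibliography}{15}

\bibitem[Ageev and Sviridenko(2004)]{ageev2004}
A.~A. Ageev and M.~I. Sviridenko.
Pipage rounding: A new method of constructing algorithms with proven
performance guarantee.
\emph{Journal of Combinatorial Optimization}, 8:307--328, 2004.

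\bibitem[Ahuja et~al.(1993)]{ahuja1993}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.

\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan, and
M.~Sudan. The minimum latency problem. In \emph{STOC}, 1994.

\bibitem[Calvi et~al.(2026)]{calvi2026}
A.~Calvi, P.~Le~Bodic, S.~McGuire, and E.~Lam.
Optimal unlabeled pebble motion on trees and its application to multi-agent
path finding. arXiv:2603.23503, 2026.

\bibitem[Chv\'atal(1979)]{chvatal1979}
V.~Chv\'atal. A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem[Cygan et~al.(2015)]{cygan2015}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

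\bibitem[Fleischer and Skutella(2007)]{fleischer2007}
L.~Fleischer and M.~Skutella. Quickest flows over time.
\emph{SIAM Journal on Computing}, 36(6):1600--1630, 2007.

\bibitem[Garg(2005)]{garg2005}
N.~Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in
graphs. In \emph{STOC}, 2005.

\bibitem[Geft(2026)]{geft2026}
T.~Geft. Hardness of multi-agent path finding on trees: A unified approach.
arXiv:2606.06686, 2026.

\bibitem[Guha et~al.(2000)]{guha2000}
S.~Guha, A.~Meyerson, and K.~Munagala.
Hierarchical placement and network design problems. In \emph{FOCS}, 2000.

\bibitem[Karger and Minkoff(2000)]{karger2000}
D.~R. Karger and M.~Minkoff.
Building Steiner trees with incomplete global knowledge. In \emph{FOCS}, 2000.

\bibitem[Ma(2026)]{ma2026}
H.~Ma. Goal staying makes sum-of-costs anonymous multi-agent path finding
NP-hard. arXiv:2608.28658, 2026.

\bibitem[Okumura and D\'efago(2023)]{okumura2023}
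K.~Okumura and X.~D\'efago.
Solving simultaneous target assignment and path planning efficiently with
time-independent execution. \emph{Artificial Intelligence}, 321:103946, 2023.

\bibitem[Stern et~al.(2019)]{stern2019}
R.~Stern et~al.
Multi-agent pathfinding: Definitions, variants, and benchmarks.
In \emph{SoCS}, 2019.

\bibitem[Yu and LaValle(2013)]{yulavelle2013}
J.~Yu and S.~M. LaValle. Multi-agent path planning and network flow.
In \emph{Algorithmic Foundations of Robotics X}, pages 157--173.
Springer, 2013.

\end{thebibliography}
\end{document}
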